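# K-Best Transformation Synchronization at the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many pairwise matches K-best transformation synchronization needs when the wrong matches are chosen by an adversary. Suppose that $n$ scans are matched along a random graph of average degree $d$. Each match is correct with probability $p$, up to noise $\sigma$ and an unknown finite symmetry. If $pd\le1$, the correct matches have no giant component and recovery is impossible. We prove that this is the only obstruction, for $SE(3)$ and for every other matrix group. If $pd>1$, a bounded number $K$ of candidates per scan recovers all symmetric poses of almost all scans in the giant component, to accuracy $\sigma$. Here $p$ may be arbitrarily small, and $K$ depends on neither $n$ nor $\sigma$. The guarantee is information-theoretic. It rests on a dimension inequality for arbitrary point configurations on sparse random graphs. We also prove that it fails over abstract groups, where the critical degree lies between $1/p^2$ and $2/p^2$.

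## 1. Introduction

Transformation synchronization recovers the poses of a collection of scans from relative poses estimated between pairs. Matching errors are seldom random. Symmetries and repeated structures produce wrong matches that agree with one another, and these may outnumber the correct ones. Sun, Zhuo, Mohan and Huang [24] therefore proposed K-best synchronization, which keeps $K$ candidate poses for each scan.

Their analysis allows arbitrary outliers, but it needs more than 90% of the matches to be correct and a degree that grows polynomially with $n$. It leaves open the basic question about their formulation: how many correct matches are needed before a short list of candidates can be guaranteed to contain the truth?

There are two natural guesses. The correct matches must at least percolate, which gives $pd>1$. On the other hand, two competing explanations of the input are only forced to share about a $p^2$ fraction of the edges. These shared edges need not close any cycles unless $p^2d\gtrsim1$, which is also the threshold of spectral methods. Below it, cycle consistency gives no reason for two explanations to agree, and an adversary might hide the truth among arbitrarily many of them.

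In this paper, we show that the answer depends on the group.

- **For matrix groups the threshold is exactly $pd=1$** (Theorem 4.1). Any average above one correct match per scan suffices, whatever the fixed proportion of adversarial matches. The theorem allows an unknown symmetry group and adversarial noise on the correct matches.
- **For abstract groups the critical degree is between $1/p^2$ and $2/p^2$** (Theorem 4.3). So no argument that uses only the group axioms can prove the first result.

The main step is a packing theorem (Theorem 4.2). On a sparse random graph, no input admits more than a bounded number of essentially different partial explanations. To prove it, we compare several explanations at each vertex and measure their disagreement by a transcendence degree. Polynomial partitioning converts this dimension into entropy, which the randomness of the graph controls. The dimension then contracts along the correct edges until it vanishes.

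Our procedure searches over partial explanations and is not claimed to be efficient. The bound on $K$ comes from compactness and is not explicit.

## 2. Related Works

**Random outliers.** When outliers are independent and uniform, spectral methods have a transition at $p^2d\approx1$ [21, 22]. Recovery guarantees are known for convex programs [25] and cycle-based methods [15, 16], and [7] gives information-theoretic limits for exact recovery. In a continuous group, uniform outliers almost surely close no consistent cycle. An adversary can close as many as the inliers do.

**Adversarial outliers.** The guarantees of [12, 15, 18, 24] assume that correct measurements dominate. In return they give efficient algorithms, and [24] recovers every scan with $K$ equal to the order of the symmetry group. List decoding of unique games on expanders [8] also concerns solutions that satisfy most constraints. We allow every $p>0$, as in list-decodable learning [6].

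**Semirandom thresholds.** Adversaries are known to raise the information-theoretic threshold of community detection [19]. For planted clique, Steinhardt [23] showed that they raise it all the way to the spectral scale. Theorem 4.3 is an analogue of his result. Theorem 4.1 shows the opposite behavior for the groups used in geometry.

**Non-generic reconstruction.** A recent line of work reconstructs arbitrary point sets on the line from a sparse random set of distances, down to the percolation threshold [4, 9, 20, 26]. All distances are correct in that problem.

**Entropy and dimension.** Lemma A.1 is a form of the edge–vertex entropy inequality [1, 5]. Transcendence degree has been related to entropy in [17], and to counting in ultraproducts in [3]. We use polynomial partitioning [11], a bound on sign patterns [2], and graphical small cancellation [10]. To our knowledge, the dimension inequality (Lemma B.1) and the packing theorem are new.

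## 3. Approach

Section 3.1 states the problem. Sections 3.2 to 3.4 describe the procedure.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** Let $G$ be a subgroup of $GL_k(\mathbb R)$, such as $SE(3)$. Using the operator norm, put
$$\mathcal B_\Lambda=\{g\in G:\ \|g\|\le\Lambda,\ \|g^{-1}\|\le\Lambda\}.$$
Scan $i\in V=\{1,\dots,n\}$ has an unknown pose $T_i^*\in\mathcal B_\Lambda$. The object has an unknown finite symmetry group $H^*\subset\mathcal B_\Lambda$.

The input is a graph $\mathcal G=(V,\mathcal E)$ with matrices $T_{ij},T_{ji}$ on each edge. The output is a list $\mathcal T_i\subset G$ of at most $K$ poses for each scan. The lists **recover** a set $W\subset V$ if, for all $i,j\in W$ and all $h\in H^*$, there are $t\in\mathcal T_i$ and $t'\in\mathcal T_j$ with
$$\|t\,t'^{-1}-T_i^*\,h\,T_j^{*-1}\|\le\sigma. \tag{1}$$
For $SE(3)$, a grid achieves this with $K$ of order $\sigma^{-6}$. We want $K$ to be independent of $\sigma$, including $\sigma=0$.

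**Approach overview.** Like the method of [24], our procedure alternates clustering and propagation. However, it clusters whole partial solutions instead of the poses of one scan. The first round reaches accuracy $\sigma^c$ for a constant $c>0$. Each later round squares the error, up to a constant factor, until the error is of order $\sigma$. All constants are fixed in Section D.

### 3.2. Solution Clustering

Fix $\beta>0$, $\Delta$ and $\kappa>0$. A **core** is a subgraph $(U,E)$ of $\mathcal G$ such that:

- $|U|\ge\beta n$;
- every vertex of $U$ has degree at most $\Delta$ in $\mathcal G$;
- every $S\subset U$ meets at least $(1+\beta)|S|$ edges of $E$.

A **solution** consists of a core $(U,E)$, a group $H\subset\mathcal B_\Lambda$ of order at most $1/\kappa$, and poses $g_v\in\mathcal B_\Lambda$ for $v\in U$, such that
$$\operatorname{dist}(T_{ij},\,g_iHg_j^{-1})\le\sigma\qquad\text{for all } ij\in E.$$
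Two solutions are **$(\delta,\rho)$-close** if there is a set $S\subset U\cap U'$ with $|S|\ge\delta n$ and
$$\|g_ig_j^{-1}-g_i'g_j'^{-1}\|\le\rho\qquad\text{for all } i,j\in S.$$

Clustering selects a maximal family of solutions, no two of which are close. The poses that its members assign to $v$ are the *seeds* at $v$.

### 3.3. Transformation Propagation

For each walk $i=i_0,i_1,\dots,i_\ell$ of length $\ell\le L$ and each seed $t$ at $i_\ell$, we add $T_{i_0i_1}\cdots T_{i_{\ell-1}i_\ell}\,t$ to the list of $i$. Lists that exceed a fixed size are emptied.

### 3.4. Refinement and Postprocessing

A solution is **anchored** to given lists at accuracy $\rho$ if, for every $v\in U$, each element of $g_vH$ is within $\rho$ of the list of $v$. Each later round repeats clustering and propagation using only solutions anchored to the previous lists. Finally, each candidate is replaced by a net of its $O(\sigma)$-neighborhood in $G$.

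## 4. Analysis

This section states the results, and the supplemental material contains the proofs. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

**Noise model.** We adapt the model of [24], without discretizing the group. The parameters $k,\Lambda,\kappa,d,p$ are fixed, while $\sigma\ge0$ may depend on $n$. The procedure knows these parameters but not $H^*$ or its order.

- Each pair is an edge of $\mathcal G$ independently with probability $d/n$.
- Each edge is an *inlier* independently with probability $p$. An inlier $i<j$ draws an independent mode $h_{ij}\in H^*$ from a law that gives every element mass at least $\kappa$. We put $h_{ji}=h_{ij}^{-1}$.
- An adversary sees all of this and then chooses the poses and all input matrices. Its only constraint is that $\|T_{ij}-T_i^*h_{ij}T_j^{*-1}\|\le\sigma$ on inliers.

Let $\mathcal C$ be the largest component of the inlier graph.

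**Recovery conditions.**

**Theorem 4.1 (Main theorem).**

*(a) Suppose $pd>1$. For every $\varepsilon>0$ there is $K=K(k,\Lambda,\kappa,d,p,\varepsilon)$ such that the following holds with high probability. For every $\sigma\ge0$ and every choice of the adversary, the procedure of Section 3 outputs lists of size at most $K$ that recover all but $\varepsilon n$ vertices of $\mathcal C$. When $\sigma=0$, the bound $\Lambda$ is not needed.*

*(b) Suppose $pd\le1$, $G=SE(3)$ and $H^*$ is trivial. There is a randomized adversary such that, for every procedure with lists of size $K$, the largest recovered set has expected size at most $(O(K\sigma^{3/2})+o(1))\,n$.*

The critical number of matches is thus $n/(2p)$. If the degree tends to infinity, as in [24], we can subsample to a large constant degree. This recovers all but $\varepsilon n$ of the scans for every fixed $p>0$.

The main ingredient makes no assumption on the input matrices.

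**Theorem 4.2 (Packing).** *Fix $k,\Lambda,\kappa,d,\beta,\Delta,K$. There are $R$ and $C$ such that, with high probability over $\mathcal G$, the following hold for every input and every $0\le\sigma\le1/C$.*

*(a) Among any $R$ solutions, two are $(1/C,\ \sigma^{1/C})$-close. When $\sigma=0$, the bound $\Lambda$ is not needed.*

*(b) Let $0<\sigma\le\rho\le1/C$, and take any lists of size at most $K$. Among any $R$ solutions anchored to them at accuracy $\rho$, two are $(1/C,\ C\max(\rho^2,\sigma))$-close.*

With $\sigma=0$, trivial $H^*$ and no bound on the poses, the model makes sense in every group. Condition (1) then means equality.

**Theorem 4.3 (Abstract groups).**

*(a) If $p^2d>2$, the conclusion of Theorem 4.1(a) holds over every group, for a suitable procedure and $K=K(d,p,\varepsilon)$.*

*(b) There is a countable group with the following property. If $p^2d<1$, then for all $K$ and $\varepsilon>0$ there is a randomized adversary such that, for every procedure with lists of size $K$ and all large $n$, the largest recovered set has expected size at most $\varepsilon n$.*

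Hence, for $1/p<d<1/p^2$, K-best synchronization is possible over every matrix group but impossible over some abstract group.

## 5. Conclusions

For geometric transformations, adversarial outliers affect the number of candidates that must be kept, but they do not move the threshold at which bounded lists become possible. Explicit bounds on $K$ remain open, as does the exact constant in Theorem 4.3. We do not expect efficient algorithms when $p^2d<1$. There the adversary can simulate uniform outliers in a large finite cyclic subgroup, for which low-degree lower bounds are known on the complete graph [14].

# Supplemental Material

## A. Random Graph Lemmas

We use the following standard facts about $G(n,\lambda/n)$, each valid with high probability [13].

- For $\lambda<1$, all components have $O(\log n)$ vertices. For $\lambda=1$, they have $o(n)$ vertices.
- For $\lambda>1$, there is a unique component of linear size. Its limiting relative size is continuous in $\lambda$, and its edges outnumber its vertices by $\Omega(n)$.
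- For each $\gamma>0$ there is $\delta>0$ such that every set of $1\le s\le\delta n$ vertices spans fewer than $(1+\gamma)s$ edges.

Orient each edge from its smaller to its larger endpoint, and put $D=d^2+d+1$. For a labeling $\pi$ of $V$, let $\operatorname{Ent}(\pi)$ be the entropy of the label of a uniform vertex.

Call $\mathcal G$ **$M$-typical** if $\sum_v\deg(v)^2\le Dn$ and the following holds. Take any $\pi:V\to[M]$ and any relations $\mathcal R_1,\dots,\mathcal R_M\subset[M]^2$. Let $a_t$ be the fraction of pairs $(i,j)\in V^2$ with $(\pi_i,\pi_j)\in\mathcal R_t$. If $\mathcal E_1,\dots,\mathcal E_M$ are disjoint sets of edges and $\mathcal E_t$ consists of such pairs, then
$$\sum_t|\mathcal E_t|\log\frac{|\mathcal E_t|}{\mathrm e\,d\,n\,a_t}\le n\,(\operatorname{Ent}(\pi)+1). \tag{2}$$
By Cauchy–Schwarz, the degree condition implies that
$$\text{every }S\subset V\text{ meets at most }\sqrt{Dn|S|}\text{ edges.} \tag{3}$$

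**Lemma A.1.** *For each fixed $M$, the graph $\mathcal G$ is $M$-typical with high probability.*

*Proof.* The degree condition follows from Chebyshev's inequality. Fix $\pi$, the relations, and sizes $m_t=|\mathcal E_t|$ that violate (2). Such edge sets exist with probability at most
$$\prod_t\binom{a_tn^2}{m_t}\Big(\frac dn\Big)^{m_t}\le\prod_t\Big(\frac{\mathrm e\,d\,n\,a_t}{m_t}\Big)^{m_t}<\mathrm e^{-n(\operatorname{Ent}(\pi)+1)}.$$
At most $\mathrm e^{n\operatorname{Ent}(\pi)}$ labelings have the same histogram as $\pi$. There are $n^{O(1)}$ choices of histogram, relations and sizes, so a union bound completes the proof. ∎

Define the lift $\tilde{\mathcal C}$ on $\mathcal C\times H^*$ by joining $(j,h)$ to $(i,h_{ij}h)$ for each inlier $ij$. Note that $|H^*|\le1/\kappa$.

**Lemma A.2.** *Suppose $pd>1$.*

*(a) There are $\beta,\Delta,\varepsilon_0>0$ such that, with high probability, every subset of $\mathcal C$ that omits at most $\varepsilon_0n$ vertices contains a core made of inliers.*

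*(b) For every $\eta>0$ there is $L$ such that, with high probability, the $L$-neighborhood of any set of at least $\eta n$ vertices of $\tilde{\mathcal C}$ omits at most $\eta n$ vertices of $\tilde{\mathcal C}$.*

*Proof.* (a) For some $\beta_0>0$, the edges of $\mathcal C$ outnumber its vertices by $3\beta_0n$. Delete the omitted vertices and those of degree above $\Delta$. This removes at most $\sqrt{D\varepsilon_0}\,n+Dn/\Delta\le\beta_0n$ edges, for suitable $\varepsilon_0$ and $\Delta$.

In what remains, choose a subgraph $(U,E)$ maximizing $|E|-(1+\beta_0)|U|$. The maximum is at least $\beta_0n$, so $|U|\ge\beta_0n/\Delta$. By maximality, every $S\subset U$ meets at least $(1+\beta_0)|S|$ edges of $E$. Take $\beta=\beta_0/\Delta$.

(b) We find $\gamma>0$ such that every $S\subset\tilde{\mathcal C}$ with $|S|\ge\eta n$ and $|\tilde{\mathcal C}\setminus S|\ge\eta n$ has at least $\gamma n$ boundary edges. By Cauchy–Schwarz, these edges reach at least $\kappa\gamma^2n/D$ new vertices, and (b) follows by iteration.

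Expose the inliers and their modes in two stages. The first is $G(n,\lambda/n)$ with $1<\lambda<pd$. Choose $\lambda$ so that its giant component lies in $\mathcal C$ and omits at most $\kappa\eta n/4$ vertices of $\mathcal C$. Partition the edges of a spanning tree of this giant into subtrees with between $M$ and $3M$ edges. These have at most $n/(\kappa M)$ lifts in total.

Suppose $S$ has fewer than $\gamma n$ boundary edges, where $\gamma\le\eta/(16M)$. Let $S'$ be the union of the lifted subtrees contained in $S$, and $S''$ the union of those disjoint from $S$. Every other lifted subtree contains a boundary edge, so $|S'|,|S''|\ge\eta n/2$.

Given the first stage, there are at most $3^{n/(\kappa M)}$ such pairs $(S',S'')$. Fix one. In the second stage, each of $\Omega(n^2)$ vertex pairs independently creates an edge between $S'$ and $S''$ with probability at least $\kappa(pd-\lambda)/n$. So at least $cn$ such edges appear, except with probability $\mathrm e^{-cn}$, where $c>0$ does not depend on $M$. Choose $M$ large enough for a union bound, and then $\gamma<c$. With high probability no such $S$ exists. ∎

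## B. The Dimension Inequality

For each $m$, take an $m$-typical graph on $n\ge m$ vertices, and form the ultraproduct along a nonprincipal ultrafilter. We keep the names $V$ and $\mathcal E$. Let $\mu$ and $\nu$ be the Loeb measures on $V$ and $\mathcal E$ given by counting and dividing by $n$. Thus $\mu(V)=1$ and $\nu(\mathcal E)\le D$. Every measurable set differs from an internal set by a null set. By (3), a vertex set of measure $\eta$ meets edges of measure at most $\sqrt{D\eta}$.

Let $\mathcal O\subset{}^*\mathbb R$ be the ring of finite hyperreals. We work in one of two settings.

**Algebraic setting.** Let $\sigma\ge0$ be infinitesimal, and put
$$\mathfrak p=\{x:\ |x|\le\sigma^{1/N}\text{ for some }N\in\mathbb N\}.$$
This is a convex prime ideal of $\mathcal O$. Let $\mathbf M$ be the fraction field of $\mathcal O/\mathfrak p$. It is real closed, being the residue field of the convex subring $\mathcal O_{\mathfrak p}$ of ${}^*\mathbb R$. Given a countable subfield $\mathbf F$, let $\operatorname{rk}$ denote transcendence degree over $\mathbf F$. An *equation* means $P(y)=0$ for a nonzero polynomial $P$ over $\mathbf M$. If $\sigma=0$, then $\mathbf M={}^*\mathbb R$, and the values below need not be finite.

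**Linear setting.** Let $\tau>0$, and let $\mathbf M$ be the $\mathbb Q$-vector space $\mathcal O/\tau\mathcal O$. Given a countable subspace $\mathbf F$, let $\operatorname{rk}$ denote the dimension of the span modulo $\mathbf F$. An *equation* means $a\cdot y=c$ for a nonzero integer vector $a$ and some $c\in\mathbf M$.

In both settings, $\operatorname{rk}$ is a matroid rank function, and only countably many elements have rank zero. An equation applied to an internal map defines a countable union of internal sets. Since $\mathbf F$ is countable, all ranks below are measurable.

**Lemma B.1.** *Let $z:V\to\mathcal O^N$ be internal, with $N\in\mathbb N$, and regard its values as elements of $\mathbf M^N$. We can choose $\mathbf F$, containing any prescribed countable set, so that the following holds. For every measurable choice of index sets $I_v\subset[N]$, the sets $Z_v=\{z_l(v):l\in I_v\}\subset\mathbf M$ satisfy*
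$$\int_{\mathcal E}\operatorname{rk}(Z_i\cap Z_j)\,d\nu(ij)\le\int_V\operatorname{rk}(Z_v)\,d\mu(v). \tag{4}$$

We use two published results.

- **Polynomial partitioning** [11, Section 4]. For a finite multiset $Y\subset\mathbb R^u$ and $s\ge1$, there are $s$ nonzero polynomials of degree $O_u(2^{s/u})$ such that each sign vector in $\{+,-\}^s$ is taken by at most $|Y|/2^s$ points of $Y$.
- **Sign patterns** [2, Theorem 1.1]. Over a real closed field, $s$ polynomials of degree at most $q$ realize $O((sq)^u)$ sign vectors on a fixed variety of dimension at most $u$.

*Proof.* **Step 1: choosing $\mathbf F$.** Choose $\mathbf F$ to minimize $\int\operatorname{rk}z(v)\,d\mu$. The infimum is attained by the field or space generated by a minimizing sequence.

Fix an index tuple $I$ and an equation. The set of $v$ for which $z_I(v)$ is independent over $\mathbf F$ and satisfies the equation is null. Otherwise, adjoining the coefficients to $\mathbf F$ would lower the rank of $z_I(v)$ on that set. It cannot raise the rank of $z(v)$ over $z_I(v)$, so the integral would decrease.

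For each edge $e=ij$, choose measurably a basis
$$y_e=z_I(i)=z_J(j)$$
of $Z_i\cap Z_j$, where $I$ and $J$ are tuples from $I_i$ and $I_j$. Partition the edges into finitely many classes $\mathcal E_t$ according to $t=(I,J)$. Let $u_t$ be the length of $I$. Discard null classes and those with $u_t=0$. By the previous paragraph, any fixed equation holds for $y_e$ only on a null subset of $\mathcal E_t$.

**Step 2: discretization.** We partition $V$ into countably many measurable *types*, on each of which $I_v$ and $\operatorname{rk}Z_v$ are constant. For each power of two $q$, we construct maps $c_t$ from $\mathbf M^{u_t}$ to finite sets with two properties.

1. Each value of $c_t(y_e)$ is taken on a subset of $\mathcal E_t$ of measure at most $Dq^{-u_t}$.
2. On a fixed type of rank $u$, the record of all values $c_t(z_I(v))$, over all $t$ and all $u_t$-tuples $I$ from $I_v$, has at most $q^{u+o(1)}$ possibilities as $q\to\infty$.

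*Algebraic setting.* The type of $v$ consists of $I_v$ and the smallest variety over $\mathbf F$ containing $z_{I_v}(v)$. This variety has dimension $\operatorname{rk}Z_v$.

Modify $\mathcal E_t$ by a null set so that it is internal. Apply polynomial partitioning in each factor of the ultraproduct to the real points representing $y_e$, with $2^s=q^{u_t}$. This gives $O(\log q)$ polynomials of degree $O(q)$ over ${}^*\mathbb R$. Scale each so that its largest coefficient has absolute value one. It then reduces to a nonzero polynomial over $\mathbf M$. Let $c_t$ be the sign vector of these reductions.

By Step 1, for almost every $e\in\mathcal E_t$, none of the reductions vanishes at $y_e$. Their signs in $\mathbf M$ then equal the original signs in ${}^*\mathbb R$, which gives property 1. The sign pattern bound gives $O((q\log q)^u)$ records on a type, which is property 2.

*Linear setting.* The type of $v$ consists of $I_v$ and all equations $a\cdot z_{I_v}(v)=c$ with $c\in\mathbf F$. Finitely many of these generate the rest, so there are countably many types. Again make the $\mathcal E_t$ internal, and represent $y_e$ by $z_I(i)\in\mathcal O^{u_t}$.

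By Step 1, the following internal statement holds for every $\omega\in\mathbb N$:

> For all $t$ and all integer vectors $a$ with $0<|a|\le\omega$, at most a $1/\omega$ fraction of the pairs $e,e'\in\mathcal E_t$ satisfy $|a\cdot(y_e-y_{e'})|\le\omega\tau$.

Indeed, for each $e'$ the fraction of such $e$ is infinitesimal. By overspill, the statement holds for some infinite $\omega$.

Take $\lambda$ uniform in $[0,1/(\tau\sqrt\omega)]$. If $|x|>\omega\tau$, then $|\mathbb E\,\mathrm e^{2\pi\mathrm i\lambda x}|\le\omega^{-1/2}$. Therefore
$$\mathbb E_\lambda\Big|\frac1{|\mathcal E_t|}\sum_{e\in\mathcal E_t}\mathrm e^{2\pi\mathrm i\lambda\,a\cdot y_e}\Big|^2\le2\omega^{-1/2}\qquad(0<|a|\le\omega).$$
Summing over $t$ and $a$ with weights $2^{-|a|}$, we find one $\lambda$ for which the inner average is infinitesimal for all $t$ and all standard $a\ne0$.

Since $\lambda\tau$ is infinitesimal, the standard part of $\lambda x$ modulo 1 defines a homomorphism $\chi:\mathbf M\to\mathbb R/\mathbb Z$. All nontrivial Fourier coefficients of $\chi(y_e)$ vanish on $\mathcal E_t$, so $\chi(y_e)$ is uniform on the $u_t$-dimensional torus. Let $c_t(y)$ be the grid cell of side $1/q$ containing $\chi(y)$. This gives property 1. On a type of rank $u$, the point $\chi(z_{I_v}(v))$ lies in a fixed coset of a closed $u$-dimensional subgroup of a torus. That coset meets $O(q^u)$ cells, which gives property 2.

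**Step 3: counting.** Fix $\eta>0$, and keep finitely many types covering all but measure $\eta$ of $V$. Label a kept vertex by its type and its record. Give all other vertices one extra label, and delete the edges that meet them. By property 2, this labeling $\pi$ satisfies
$$\operatorname{Ent}(\pi)\le\Big(\int\operatorname{rk}Z_v\,d\mu+o(1)\Big)\log q.$$

For $t=(I,J)$, define $\phi(v)=c_t(z_I(v))$ on kept vertices with $I\subset I_v$, and define $\psi$ in the same way using $J$. Both are functions of $\pi(v)$, and $\phi(i)=\psi(j)$ on the remaining edges of $\mathcal E_t$.

Call a value *heavy* if $\phi$ or $\psi$ takes it on a set of measure above $q^{-u_t}/\eta$. There are at most $2\eta q^{u_t}$ heavy values. By property 1, they account for edges of measure at most $2\eta D$. Delete these as well, leaving $\mathcal E_t'$ with
$$\nu(\mathcal E_t')\ge\nu(\mathcal E_t)-2\eta D-\sqrt{D\eta}.$$
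The pairs $(i,j)$ for which $\phi(i)=\psi(j)$ is a value that is not heavy have density at most $q^{-u_t}/\eta$.

Up to null sets, $\pi$ and the $\mathcal E_t'$ are internal, so (2) applies. It gives
$$\sum_t\nu(\mathcal E_t')\,u_t\log q\le\operatorname{Ent}(\pi)+O_\eta(1).$$
Divide by $\log q$, let $q\to\infty$, and then let $\eta\to0$. This is (4). ∎

## C. Proof of Theorem 4.2

Put
$$b=k^2/\kappa^2,\qquad N_0=K2^K,\qquad N_{\ell+1}=N_\ell(N_\ell+1)^\Delta,\qquad J=N_0^2\,bD/\beta.$$
Choose $\ell_*$ with $(1+\beta)^{-\ell_*}J\le\beta/2$, and choose $R>2N_{\ell_*}/\beta$. By Lemma A.1, it suffices to find $C$ for which the conclusion holds on all $C$-typical graphs with $n\ge C$.

Suppose that one of the two parts fails for every $C=m$, and take the ultraproduct of the counterexamples. We obtain solutions $(U_r,E_r,H^r,g^r)$ for $1\le r\le R$. For part (a), use the algebraic setting. For part (b), use the linear setting with $\tau=\max(\rho^2,\sigma)$. In both cases, $\sigma\mathcal O$ vanishes in $\mathbf M$.

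Applying the core property to level sets shows that, for bounded measurable $f:U_r\to\mathbb Z_{\ge0}$,
$$\int_{E_r}\max(f(i),f(j))\,d\nu\ge(1+\beta)\int_{U_r}f\,d\mu. \tag{5}$$

**Comparing solutions.** We give each solution a *color* at each of its vertices. In part (a) there is only one color. In part (b), the color of $r$ at $v$ consists of the first list entry within $\rho$ of $g_v^r$, and the set of list entries within $\rho$ of $g_v^rH^r$. There are at most $N_0$ colors at a vertex.

For $v\in U_r\cap U_s$, put
$$x_v^{rs}=(g_v^r)^{-1}g_v^s.$$
Let $Z_v^{rs}\subset\mathbf M$ be the set of entries of all matrices in $H^rx_v^{rs}H^s$. It has at most $b$ elements. Apply Lemma B.1 to the map that lists all these entries, padded by zeros. Require $\mathbf F$ to contain the entries of all matrices in the sets $H^rH^s$. We claim two properties.

**(P1)** If $ij\in E_r\cap E_s$, then $Z_i^{rs}=Z_j^{rs}$.

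Both solutions fit $T_{ij}$, so $g_i^rh(g_j^r)^{-1}=g_i^sh'(g_j^s)^{-1}+O(\sigma)$ for some $h\in H^r$ and $h'\in H^s$. Hence $x_i^{rs}=h\,x_j^{rs}h'^{-1}+O(\sigma)$, and the double cosets coincide in $\mathbf M$.

**(P2)** Suppose $r,s,t$ have the same color at $v$. Then $Z_v^{rr}$ has rank zero, $Z_v^{sr}$ lies in the matroid closure of $Z_v^{rs}$, and $Z_v^{rt}$ lies in the closure of $Z_v^{rs}\cup Z_v^{st}$.

In the algebraic setting, this holds because matrix inversion and multiplication are rational maps.

In the linear setting, equal colors imply that $x_v^{rs}=\mathrm{Id}+\xi^{rs}$ with $\xi^{rs}=O(\rho)$. They also imply that $H^r,H^s,H^t$ are within Hausdorff distance $O(\rho)$ of one another. Modulo $\mathbf F$, the span of $Z_v^{rs}$ is the span of the entries of $h\xi^{rs}h'$ for $h\in H^r$ and $h'\in H^s$. Letting $h$ and $h'$ range over any of the three groups changes these matrices by $O(\rho^2)$, which vanishes in $\mathbf M$. Now (P2) follows from $\xi^{rr}=0$ and
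$$\xi^{sr}=-\xi^{rs}+O(\rho^2),\qquad \xi^{rt}=\xi^{rs}+\xi^{st}+O(\rho^2).$$

**The total dimension is bounded independently of $R$.** Let $A_v(r)$ be the union of the $Z_v^{st}$ over all $s,t\le r$ that have the same color at $v$. For an edge $e=ij$, let $A_e(r)$ be the union of the $Z_i^{st}$ over all $s,t\le r$ such that $e\in E_s\cap E_t$ and the colors of $s$ and $t$ agree at both endpoints. By (P1),
$$A_e(r)\subset A_i(r)\cap A_j(r).$$

Put $\iota_v(r)=\operatorname{rk}A_v(r)-\operatorname{rk}A_v(r-1)$, and define $\iota_e(r)$ likewise. If some $s<r$ has the same color as $r$ at $v$, then by (P2), $\iota_v(r)$ is the rank of $Z_v^{sr}$ over $A_v(r-1)$. Otherwise $\iota_v(r)=0$. In particular, $\iota_v(r)\le b$.

Let $e=ij\in E_r$. Suppose some $s<r$ has $e\in E_s$ and the same colors as $r$ at both endpoints. Then $\iota_e(r)$ is at least the rank of $Z_i^{sr}=Z_j^{sr}$ over $A_e(r-1)$. Rank over a smaller set is no smaller, so
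$$\iota_e(r)\ge\max(\iota_i(r),\iota_j(r)).$$
For a given edge, at most $N_0^2$ values of $r$ have no such $s$. Hence
$$\operatorname{rk}A_e(R)\ge\sum_{r:\,e\in E_r}\max(\iota_i(r),\iota_j(r))-N_0^2b.$$

Integrate over $e$, using (4) on the left and (5) on the right. With $X=\int\operatorname{rk}A_v(R)\,d\mu$, we get $X\ge(1+\beta)X-N_0^2bD$. Thus
$$\int\operatorname{rk}A_v(R)\,d\mu\le J. \tag{6}$$

**The dimension contracts.** Define the *signature* $\operatorname{sg}_0(v,r)$ to be the color of $r$ at $v$. Let $\operatorname{sg}_{\ell+1}(v,r)$ consist of $\operatorname{sg}_\ell(v,r)$ and the set of pairs $(w,\operatorname{sg}_\ell(w,r))$ with $vw\in E_r$. At a given vertex there are at most $N_\ell$ signatures of level $\ell$. For $v\in U_r$, put
$$B_\ell(v,r)=\bigcup\{Z_v^{rs}:\ v\in U_s,\ \operatorname{sg}_\ell(v,s)=\operatorname{sg}_\ell(v,r)\}.$$

Let $ij\in E_r$, and suppose $s$ has the same level-$(\ell+1)$ signature as $r$ at $i$. Then $ij\in E_s$, and the level-$\ell$ signatures of $r$ and $s$ agree at both $i$ and $j$. By (P1) and symmetry,
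$$B_{\ell+1}(i,r)\cup B_{\ell+1}(j,r)\subset B_\ell(i,r)\cap B_\ell(j,r).$$
Apply (4) with $Z_v=B_\ell(v,r)$ on $U_r$ and $Z_v=\emptyset$ elsewhere. Together with (5), this gives
$$\int_{U_r}\operatorname{rk}B_\ell(v,r)\,d\mu\ge(1+\beta)\int_{U_r}\operatorname{rk}B_{\ell+1}(v,r)\,d\mu.$$
Since $B_0(v,r)\subset A_v(R)$, (6) shows that the integral at level $\ell_*$ is at most $\beta/2$.

**Conclusion.** Ranks are integers and $\mu(U_r)\ge\beta$. So for every $r$, the set $B_{\ell_*}(v,r)$ has rank zero on vertices of measure at least $\beta/2$. Since $R\beta/2>N_{\ell_*}$, there is a set of vertices of positive measure at which this happens for more than $N_{\ell_*}$ values of $r$. Two of these values have the same signature.

Hence, for some $r\ne s$, the set $Z_v^{rs}$ has rank zero on a set of positive measure. Only countably many elements have rank zero. Therefore $x_v^{rs}$ is constant in $\mathbf M$ on a set of positive measure.

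Fix $w$ in that set. By countable additivity, for some $N\in\mathbb N$, more than $n/N$ vertices $v\in U_r\cap U_s$ satisfy
$$\|x_v^{rs}-x_w^{rs}\|\le\sigma^{1/N}\ \text{ in part (a)},\qquad \|x_v^{rs}-x_w^{rs}\|\le N\tau\ \text{ in part (b)}.$$
Now $g_i^s(g_j^s)^{-1}=g_i^r\,x_i^{rs}(x_j^{rs})^{-1}(g_j^r)^{-1}$. So the relative poses of the two solutions agree on these vertices to within $O(\sigma^{1/N})$ or $O(\tau)$, respectively. For almost all $m$ along the ultrafilter, solutions $r$ and $s$ are then close with $C=m$. This is a contradiction. ∎

## D. Proof of Theorem 4.1

**Part (a).** Take $\beta,\Delta,\varepsilon_0$ from Lemma A.2, and assume $\varepsilon\le\varepsilon_0$. We invoke Theorem 4.2 and Lemma A.2 a bounded number of times, with constants independent of $n$ and $\sigma$. We work on the event that all these invocations succeed. Assume for now that $\sigma$ is below a sufficiently small constant $\sigma_0$.

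We prove by induction that after round $s$ there are a bounded matrix $Q_s\in G$ with bounded inverse and a set $W_s\subset\mathcal C$ with $|\mathcal C\setminus W_s|\le\varepsilon n$, such that the lists have size at most a constant $K_s$ and
$$\text{every element of }T_i^*H^*Q_s\text{ is within }\rho_s\text{ of the list of }i,\quad i\in W_s. \tag{7}$$
The accuracies are
$$\rho_0=C_0\sigma^c,\qquad\rho_{s+1}=C_{s+1}\max(\rho_s^2,\sigma),$$
for constants $c\in(0,1]$ and $C_s\ge1$. Round $s$ uses solutions with norm bound $\Lambda_s$, where $\Lambda_0=\Lambda$ and $\Lambda_{s+1}=\Lambda^3\Lambda_s^2$.

*The truth is an admissible solution.* In round 0, the true poses and $H^*$ form a solution on a core of inliers. In round $s>0$, use a core of inliers inside $W_{s-1}$, the poses $T_i^*Q_{s-1}$, and the group $Q_{s-1}^{-1}H^*Q_{s-1}$. This solution is anchored at accuracy $\rho_{s-1}$. It obeys the bound $\Lambda_s$ because of the bound on $Q_{s-1}$ obtained next.

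*Clustering.* Define closeness by Theorem 4.2(a) in round 0 and by Theorem 4.2(b) afterwards. Take $C\ge1/\beta$, so that every solution is close to itself. The maximal family has fewer than $R$ members. By maximality, the true solution is close to some member $g$, on a set $S\subset\mathcal C$ with $|S|\ge n/C$.

Pick $w\in S$ and put $Q_s=T_w^{*-1}g_w\in\mathcal B_{\Lambda\Lambda_s}$. Let $\rho'\ge\sigma$ be the tolerance in the definition of closeness. For every $v\in S$, the seed $g_v$ is within $\Lambda_s\rho'$ of $T_v^*Q_s$.

*Propagation.* If $ij$ is an inlier and $t=T_j^*hQ_s+O(\rho')$, then
$$T_{ij}t=T_i^*h_{ij}hQ_s+O(\rho').$$
So propagation follows the edges of $\tilde{\mathcal C}$. By Lemma A.2(b), a bounded number $L$ of steps from $S\times\{\mathrm{Id}\}$ reaches all but $\varepsilon n/2$ vertices of $\tilde{\mathcal C}$, with error $O(\rho')$.

By repeated use of (3), for large $\Delta'$ at most $\varepsilon n/2$ vertices are within distance $L$ of a vertex of degree above $\Delta'$. All other lists have size at most $K_s=R(\Delta'+1)^L$. This proves (7).

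*Postprocessing.* If $\sigma=0$, round 0 already gives (1), after discarding candidates outside $G$. No norm bound is used in this case.

If $\sigma>0$, then $\rho_s=O(\sigma)$ after $\lceil\log_2(1/c)\rceil$ further rounds. Choose $\sigma_0$ so that all these $\rho_s$ meet the hypotheses of Theorem 4.2. Replace each candidate $t$ by a $c'\sigma$-net of
$$\{g\in\mathcal B_{\Lambda_{s+1}}:\|g-t\|\le\rho_s\}.$$
This multiplies the list size by a constant. For a small constant $c'$, (7) then implies (1).

Finally, if $\sigma>\sigma_0$, a fixed fine net of $\mathcal B_\Lambda$ serves as every list.

**Part (b).** Let the poses be independent uniform rotations, let the inliers be exact, and set every outlier to the identity. Multiplying all poses in one inlier component on the right by a rotation changes neither the input nor the law of the poses. Hence, for $i$ and $j$ in different components, $T_i^*T_j^{*-1}$ is uniform on $SO(3)$ given the input and the inlier graph.

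For such a pair, (1) has probability $O(K^2\sigma^3)$. With high probability all components have $o(n)$ vertices. So the largest recovered set $W$ satisfies $\mathbb E|W|^2\le(O(K^2\sigma^3)+o(1))n^2$. ∎

## E. Proof of Theorem 4.3

**Part (a).** This is the argument of the Johnson bound. A *candidate* is an assignment of poses together with a set of at least $(p-\eta)|\mathcal E|$ edges that it fits exactly. By Cauchy–Schwarz, among $R$ candidates two share at least $((p-\eta)^2-1/R)|\mathcal E|$ edges. For small $\eta$ and large $R$, this exceeds $(1+\gamma)n$ for some $\gamma>0$, because $|\mathcal E|=(d/2+o(1))n$.

By the third fact in Section A, the shared edges have a component with more than $\delta n$ vertices. Call two candidates close in this case. Their relative poses agree on that component.

A maximal family of candidates, no two of them close, has fewer than $R$ members. With high probability the truth, together with the set of inliers, is a candidate, and so it is close to some member. The component on which they agree lies in $\mathcal C$. Propagation finishes the proof as in Section D.

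**Part (b).** We use the following result of Gruber [10, Lemmas 2.3 and 4.1]. Consider a graph with oriented edges labeled by letters, in which no two edges with the same label have the same start or the same end. It defines the group generated by the letters, whose relators are the labels of its closed paths. A *piece* is a labeled path that can be read in two different places. **If no simple cycle is a concatenation of at most five pieces, then every component maps injectively into the Cayley graph.**

Let the ambient group be the direct sum of one copy of each finitely presented group. It suffices to construct the input inside a finitely presented group. Fix a large $R$. Given $\mathcal G$, let $X_1,\dots,X_R$ be independent spanning subgraphs, each keeping every edge with probability $p$.

*Shared paths.* Call a simple path *shared* if it lies in $X_r\cap X_s$ for some $r\ne s$. A *chain* is a connected union of at most 20 shared paths. With high probability:

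1. no chain contains two different cycles;
2. only $o(n^2)$ pairs of vertices lie in a common chain.

Property 2 holds because each $X_r\cap X_s$ is distributed as $G(n,p^2d/n)$, whose components have $O(\log n)$ vertices.

For property 1, order the paths of a chain so that each meets the earlier ones. Add each path edge by edge, in both directions from a meeting point, and stop when the cycle rank reaches two. The result has $\ell$ edges and $\ell-1$ vertices for some $\ell$. It consists of a bounded number of edge-disjoint shared paths, each attached to the earlier ones only at its endpoints. There are $\ell^{O(1)}$ such shapes. So the expected number of these subgraphs is at most
$$\sum_\ell(R\ell)^{O(1)}\,n^{\ell-1}(p^2d/n)^\ell=O(1/n).$$

*The group.* Call a cycle *bad* if it is a union of at most five shared paths. By property 1, bad cycles are vertex-disjoint. Contract each of them to a point, obtaining graphs $\bar X_r\subset\bar{\mathcal G}$, and write $\bar i$ for the image of a vertex $i$. Give every edge of $\bar{\mathcal G}$ its own letter. Let $\Gamma$ be the group defined by the disjoint union of the $\bar X_r$. Its pieces are exactly the paths lying in two of the $\bar X_r$.

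A simple path or cycle made of at most six pieces cannot both start and end at contracted vertices. Otherwise, take its portion between two consecutive visits to contracted vertices. Together with the bad cycles at its ends, this portion would give a chain with two cycles. Two consequences follow.

- No simple cycle is a concatenation of at most five pieces. If such a cycle met a contracted vertex, cutting it there would contradict the preceding paragraph. Otherwise it would be an uncontracted bad cycle.
- If $i\ne j$ and the vertices $\bar i,\bar j$ coincide or are joined by a simple path of at most six pieces, then $i$ and $j$ lie in a common chain. Indeed, such a path visits at most one contracted vertex.

*The input.* Let $T_{ij}$ be the letter of the edge $ij$, inverted when read backwards, or the identity if the edge was contracted. For each component of each $\bar X_r$, choose a root and adjoin a new free generator to $\Gamma$. Let $g_i^r$ be the label of a path in $\bar X_r$ from $\bar i$ to its root, times the generator of that component. Then $T_{ij}=g_i^r(g_j^r)^{-1}$ on $X_r$.

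We claim that if $i\ne j$ lie in no common chain, then the $R$ elements $g_i^r(g_j^r)^{-1}$ are distinct. Fix $r\ne s$. If $\bar i$ and $\bar j$ are disconnected in $\bar X_r$ or in $\bar X_s$, the new free generators distinguish the two elements.

Otherwise, introduce a letter $a$. Add to $\bar X_r$ an edge labeled $a$ from $\bar i$ to $\bar j$. Add to $\bar X_s$ an edge labeled $a$ from $\bar i$ to a new vertex $j'$. The enlarged graph still defines $\Gamma$, with $a=g_i^r(g_j^r)^{-1}$.

A simple cycle through the letter $a$ made of at most five pieces would give a simple path from $\bar i$ to $\bar j$ made of at most six old pieces. This is excluded, so Gruber's theorem applies to the enlarged graph. Hence $j'$ and $\bar j$ have different images in the Cayley graph. That is, $a\ne g_i^s(g_j^s)^{-1}$, which proves the claim.

*The adversary.* The adversary draws $r_*$ uniformly from $[R]$, takes $X_{r_*}$ to be the true inlier graph, and samples the other $X_r$. It supplies the input above and declares $g^{r_*}$ to be the truth. If property 1 or 2 fails, it makes any valid choice.

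The tuple $(\mathcal G,X_1,\dots,X_R)$, and hence this input, is independent of $r_*$. Two lists give at most $K^2$ relative poses. So a pair lying in no common chain satisfies (1) with probability at most $K^2/R$. The largest recovered set therefore has
$$\mathbb E|W|^2\le(K^2/R+o(1))\,n^2.$$
Taking $R>K^2/\varepsilon^2$ completes the proof. ∎
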